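\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dbE}{\mathbb E}
\newcommand{\dbR}{\mathbb R}
\newcommand{\dbS}{\mathbb S}
\newcommand{\sU}{\mathscr U}
\newcommand{\sD}{\mathscr D}
\newcommand{\sR}{\mathscr R}
\newcommand{\cL}{\mathcal L}
\newcommand{\BQ}{\mathbf Q}
\newcommand{\BS}{\mathbf S}
\newcommand{\BR}{\mathbf R}
\newcommand{\BK}{\mathbf K}
\newcommand{\Bq}{\mathbf q}
\newcommand{\Br}{\mathbf r}
\newcommand{\wt}{\widetilde}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\e}{\varepsilon}

\begin{document}

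\title{\bf Solvability of Stochastic Linear Quadratic Problems with\\ a Recursive Cost: A Short Proof and Two Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Li and Yong characterized the open-loop and closed-loop solvability of a stochastic linear quadratic (LQ) problem with a recursive cost by a forward-backward stochastic differential equation (FBSDE) and by a Riccati equation. We give a short proof based on one duality identity and two linear ordinary differential equations. As in their paper, the coefficients are deterministic and the quadratic part of the cost is nonnegative. If the control weight $R$ is uniformly positive definite, both characterizations are proved with no further condition. If $R$ is only positive definite almost everywhere, we prove both necessity statements. We also prove that the Riccati equation is sufficient when the feedback it defines is admissible, and that the FBSDE is sufficient when its control has a moment of order greater than two. Two scalar examples show that the sufficiency statements are false if these provisos are dropped.

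\medskip

\noindent{\bf Keywords.} Linear quadratic control, recursive cost, duality, Lyapunov equation, Riccati equation, forward-backward stochastic differential equation.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N10, 60H10.

\section{Introduction.}

Let $W(\cdot)$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and let $0\les t<T$. Processes on $[t,T]$ are always progressively measurable for the completed filtration generated by the increments of $W(\cdot)$ after time $t$. The time variable $s$ is usually suppressed, and identities hold almost everywhere and almost surely. The state equation is
\begin{equation}\label{state}
dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\quad s\in[t,T],\qquad X(t)=x,
\end{equation}
under the following hypothesis.

\medskip

{\bf(H1)} $A,C\in L^\infty(0,T;\dbR^{n\times n})$, $B,D\in L^\infty(0,T;\dbR^{n\times m})$, $b\in L^1(0,T;\dbR^n)$ and $\sigma\in L^2(0,T;\dbR^n)$.

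\medskip

\noindent Write $\|\varphi\|=(\int_t^T|\varphi|^2ds)^{1/2}$, which is a random variable if $\varphi$ is a process. The spaces of $\dbR^m$-valued controls are
$$\sU^p=\sU^p[t,T]=\big\{u\bigm|\dbE\|u\|^p<\infty\big\},\qquad\sU^{2+}=\bigcup_{p>2}\sU^p.$$
The cost of a control is the initial value $y(t)$ of the backward stochastic differential equation (BSDE)
\begin{equation}\label{BSDE}
dy=-(Ey+Fz+f)\,ds+z\,dW,\qquad y(T)=\xi,
\end{equation}
where
\begin{align*}
f&=\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran+2\lan q,X\ran+2\lan r,u\ran,\\
\xi&=\lan GX(T),X(T)\ran+2\lan g,X(T)\ran.
\end{align*}
With $\dbS^n$ denoting the symmetric $n\times n$ matrices, we assume:

\medskip

{\bf(H2)} $E,F,Q,S,R$ are bounded, measurable and deterministic, with values in $\dbR$, $\dbR$, $\dbS^n$, $\dbR^{m\times n}$, $\dbS^m$. Moreover, $q\in L^2(0,T;\dbR^n)$, $r\in L^2(0,T;\dbR^m)$, $G\in\dbS^n$, $g\in\dbR^n$, and
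$$G\ges0,\qquad\begin{pmatrix}Q(s)&S(s)^\top\\ S(s)&R(s)\end{pmatrix}\ges0,\qquad R(s)>0,\qquad\text{a.e. }s\in[0,T].$$

\noindent These two hypotheses follow from (H1), (H3) and (H4) of Li--Yong \cite{LY}. The stronger condition
\begin{equation}\label{U}
R(s)\ges\delta I,\qquad\text{a.e. }s\in[0,T],\quad\text{for some }\delta>0,
\end{equation}
is assumed only where we say so.

For $u\in\sU^2$ the data of \eqref{BSDE} are merely integrable. In \cite{LY} the equation is therefore understood in a generalized sense, following Peng \cite{Peng97}, and the cost so defined is
\begin{equation}\label{J}
J(t,x;u)=\dbE\Big[\Phi(T)\xi+\int_t^T\Phi f\,ds\Big],\qquad\Phi(s)=\exp\Big(\int_t^s\big(E-\tfrac12F^2\big)d\theta+\int_t^sF\,dW\Big).
\end{equation}
We take \eqref{J} as the definition. It makes sense in $(-\infty,\infty]$ for every $u\in\sU^2$ (see Section 2), and we let $\sD=\{u\in\sU^2\mid J(t,x;u)<\infty\}$.

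\medskip

{\bf Problem (LQR).} Given $(t,x)$, minimize $J(t,x;\cdot)$ over $\sD$, or equivalently over $\sU^2$.

\medskip

Recursive criteria go back to Duffie--Epstein \cite{DE}, and their optimal control to Peng \cite{Peng92}. Yong \cite{Yong} considered LQ problems under a generalized expectation. The main result of \cite{LY} has two parts: Problem (LQR) is open-loop solvable exactly when an FBSDE is solvable (Theorem 4.4 there), and closed-loop solvable exactly when a Riccati equation and a companion linear equation are solvable (Theorems 5.1 and 5.2 there). The proof adapts the theory of the case $E=F=0$, due to Sun--Yong \cite{SY14,SY20} and Sun--Li--Yong \cite{SLY}. It differentiates the cost through a variational BSDE, builds a matrix-valued FBSDE, inverts the stochastic flow $\mathbb X$, and applies It\^o's formula to $P=\mathbb Y\mathbb X^{-1}$. One then needs $P$ to be deterministic, and a further BSDE handles the nonhomogeneous terms.

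Later work reduces the recursive problem to a nonrecursive one. Li--Yong \cite{LY2} do so on an infinite horizon by rescaling the state. Ma--Liu--Meng \cite{MLM} use Girsanov's theorem for homogeneous, uniformly convex problems with jumps and random coefficients, and cite an earlier use of it in the Brownian case. A reduction still needs the nonrecursive theory. Moreover, \cite{MLM} takes controls that are square integrable under both measures, and these need not exhaust $\sD$ (see Example \ref{ex2}).

The proof below is direct and quotes no result of LQ theory. Its main points are as follows.

\medskip

$\bullet$ It\^o's formula is applied only to a bilinear expression. One factor may then be an arbitrary control in $\sU^2$, provided the other has a higher moment. So no description of $\sD$, density argument or change of measure is needed.

\medskip

$\bullet$ Given a feedback, we \emph{define} $P$ and $\eta$ by linear ordinary differential equations. They exist globally and are deterministic from the start. A single formula, \eqref{key}, then gives both directions of the closed-loop theorem. This part uses no BSDE and no inverse stochastic flow.

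\medskip

$\bullet$ Under (H1)--(H2) we obtain both necessity statements of \cite{LY}. Closed-loop sufficiency is proved when the Riccati feedback is an admissible strategy, a condition implicit in \cite{LY}. Open-loop sufficiency is proved when $u\in\sU^{2+}$ or $F=0$. Under \eqref{U}, neither proviso is needed.

\medskip

$\bullet$ Without \eqref{U} and without the provisos, both sufficiency statements are false. In particular, the FBSDE may have a solution of finite cost although no optimal control exists.

\medskip

The ingredients are known. Duality through It\^o's formula goes back to Bismut \cite{Bismut}; see Zhang--Li \cite{ZL} for its use in expanding an LQ cost. The Lyapunov equation of a fixed feedback is the tool of Kleinman \cite{Kleinman} and Wonham \cite{Wonham}, and is also used in \cite{SLY,SY20}. The matrix $\BK$ below appears in the cost-difference formulas of the policy gradient literature, for example in Giegrich--Reisinger--Zhang \cite{GRZ}. Our contribution is their combination in \eqref{key}, together with Example \ref{ex2}.

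Section 2 proves the duality identity. Sections 3 and 4 treat open-loop and closed-loop solvability, Section 5 contains the examples, and Section 6 concludes.

\section{Notions of Solvability and a Duality Identity.}

We use two standard moment bounds: $\Phi^*=\sup_s\Phi(s)$ has moments of all orders, and $\sup_s|X(s)|\in L^p(\Omega)$ whenever $u\in\sU^p$, $p\ges2$. By H\"older's inequality, the terms of \eqref{J} that are linear in $(X,u)$ are integrable for $u\in\sU^2$. The quadratic parts are nonnegative, and are integrable for $u\in\sU^{2+}$. Thus $J(t,x;\cdot)$ maps $\sU^2$ into $(-\infty,\infty]$, and $\sU^{2+}\subseteq\sD$. The problem with $b,\sigma,q,r,g$ all zero is called \emph{homogeneous}. Its cost is denoted by $J^0$, and $J^0\ges0$.

\begin{definition}
(i) Problem (LQR) is \emph{open-loop solvable} at $(t,x)$ if $J(t,x;\cdot)$ has a minimizer, called an \emph{optimal control}.

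(ii) A \emph{strategy} is a pair $(\Psi,v)\in L^\infty(t,T;\dbR^{m\times n})\times\sU^2$. Its \emph{outcome} from $x$ is the control $u=\Psi X+v$, where $X$ solves \eqref{state} with this feedback.

(iii) Problem (LQR) is \emph{closed-loop solvable} at $t$ if some strategy, called \emph{optimal}, has the least cost among all strategies for every $x\in\dbR^n$.
\end{definition}

The outcome lies in $\sU^p$ if $v$ does, and every $u\in\sU^2$ is the outcome of $(0,u)$. Hence a strategy is optimal if and only if its outcome is an optimal control for every $x$.

Let $(X,u)$ solve \eqref{state} with $u\in\sU^2$. A \emph{multiplier} for $(X,u)$ is an It\^o process
$$dY=\Gamma\,ds+Z\,dW,\qquad Y(T)=GX(T)+g,$$
such that $\sup_s|Y|+\|Z\|+\int_t^T|\Gamma|ds\in L^p(\Omega)$ for each $p\ges2$ with $u\in\sU^p$. Its \emph{residuals} are
\begin{equation}\label{res}
\begin{aligned}
\alpha&=\Gamma+\wt A^\top Y+\wt C^\top Z+QX+S^\top u+q,\\
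\beta&=\wt B^\top Y+D^\top Z+SX+Ru+r,
\end{aligned}
\end{equation}
where
$$\wt A=A+EI+FC,\qquad\wt B=B+FD,\qquad\wt C=C+FI.$$
A \emph{variation} is a pair $(X_1,u_1)$ with $u_1\in\sU^2$ and
$$dX_1=(AX_1+Bu_1)\,ds+(CX_1+Du_1)\,dW,\qquad X_1(t)=x_1\in\dbR^n.$$
For such a pair, put
\begin{equation}\label{L}
\cL=\dbE\Big[\Phi(T)\lan GX(T)+g,X_1(T)\ran+\int_t^T\Phi\big(\lan QX+S^\top u+q,X_1\ran+\lan SX+Ru+r,u_1\ran\big)ds\Big].
\end{equation}
When $x_1=0$, we denote this quantity by $\cL(u;u_1)$.

\begin{lemma}\label{dual}
Let {\rm(H1)--(H2)} hold, and suppose that
\begin{equation}\label{pair}
u\in\sU^{2+},\qquad\text{or}\qquad u_1\in\sU^{2+},\qquad\text{or}\qquad F=0.
\end{equation}
Then \eqref{L} converges absolutely, and for every multiplier,
\begin{equation}\label{duality}
\cL=\lan Y(t),x_1\ran+\dbE\int_t^T\Phi\big(\lan\alpha,X_1\ran+\lan\beta,u_1\ran\big)ds.
\end{equation}
Moreover, for every real $\e\ne0$, the following holds in $(-\infty,\infty]$:
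\begin{equation}\label{expand}
J(t,x;u+\e u_1)=J(t,x;u)+2\e\cL(u;u_1)+\e^2J^0(t,0;u_1).
\end{equation}
\end{lemma}

\begin{proof}
Consider the random variable
$$N=\Phi^*\Big(1+\sup_s|X|+\|u\|+\sup_s|Y|+\|Z\|+\int_t^T|\Gamma|ds\Big)\Big(\sup_s|X_1|+\|u_1\|\Big).$$
Both brackets lie in $L^2(\Omega)$. By \eqref{pair}, either one of them has a higher moment or $\Phi^*$ is bounded. So $\dbE N<\infty$ by H\"older's inequality. Every term under the expectations in \eqref{L} and \eqref{duality}, taken with absolute values, is at most a constant times $N$. (For \eqref{L}, the terms of $N$ involving the multiplier can be omitted.)

Since $d\Phi=\Phi(E\,ds+F\,dW)$, the product rule gives
$$d(\Phi X_1)=\Phi(\wt AX_1+\wt Bu_1)\,ds+\Phi(\wt CX_1+Du_1)\,dW,$$
and then
\begin{align*}
d\lan Y,\Phi X_1\ran={}&\Phi\big(\lan\Gamma+\wt A^\top Y+\wt C^\top Z,X_1\ran+\lan\wt B^\top Y+D^\top Z,u_1\ran\big)ds\\
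&+\Phi\big(\lan Z,X_1\ran+\lan Y,\wt CX_1+Du_1\ran\big)dW.
\end{align*}
The norm $\|\cdot\|$ of the last integrand is also at most a constant times $N$. By the Burkholder--Davis--Gundy inequality, the stochastic integral has mean zero. Integrating over $[t,T]$ and substituting the result for the terminal term of \eqref{L} gives \eqref{duality}.

For \eqref{expand}, note that the state of $u+\e u_1$ is $X+\e X_1$ with $x_1=0$, and expand $f$ and $\xi$. The expectation splits because the term of order $0$ has an integrable negative part, the term of order $\e$ is integrable, and the term of order $\e^2$ is nonnegative.
\end{proof}

Call $u\in\sU^2$ \emph{critical} at $(t,x)$ if $\cL(u;u_1)=0$ for all $u_1\in\sU^{2+}$. If $u$ is optimal and $u_1\in\sU^{2+}$, all terms of \eqref{expand} are finite. Letting $\e\to0$ from both sides shows that
\begin{equation}\label{crit}
\text{every optimal control is critical.}
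\end{equation}
We shall also use the following fact, obtained by taking $h=\varphi/(1+|\varphi|)$: for $\varphi\in\sU^2$,
\begin{equation}\label{test}
\dbE\int_t^T\Phi\lan\varphi,h\ran ds=0\ \text{ for all bounded processes }h\qquad\Longrightarrow\qquad\varphi=0.
\end{equation}

\section{The FBSDE and Open-Loop Optimal Controls.}

We say that $u\in\sU^2$ \emph{solves the FBSDE} at $(t,x)$ if its state $X$ and some pair $(Y,Z)$ with $\sup_s|Y|+\|Z\|\in L^2(\Omega)$ satisfy
\begin{equation}\label{adj}
dY=-\big(\wt A^\top Y+\wt C^\top Z+QX+S^\top u+q\big)ds+Z\,dW,\qquad Y(T)=GX(T)+g,
\end{equation}
together with the stationarity condition
\begin{equation}\label{stat}
\wt B^\top Y+D^\top Z+SX+Ru+r=0.
\end{equation}
Recall the following standard result \cite[Theorems 2.1 and 5.1]{EPQ}. Let $p\ges2$. A linear BSDE with bounded coefficients, terminal value in $L^p(\Omega)$ and free term $\varphi$ with $\|\varphi\|\in L^p(\Omega)$ has a unique square integrable solution, and this solution satisfies $\sup_s|Y|+\|Z\|\in L^p(\Omega)$.

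\begin{theorem}\label{open}
Let {\rm(H1)--(H2)} hold, and fix $(t,x)$.

{\rm(i)} A control $u\in\sU^2$ solves the FBSDE if and only if it is critical. In particular, every optimal control solves the FBSDE.

{\rm(ii)} If $u$ solves the FBSDE, and either $u\in\sU^{2+}$ or $F=0$, then $u$ is optimal.
\end{theorem}

\begin{proof}
For any $u\in\sU^2$, the solution of \eqref{adj} is a multiplier with $\alpha=0$, and \eqref{stat} says that $\beta=0$. Whenever \eqref{pair} holds, Lemma \ref{dual} gives
$$\cL(u;u_1)=\dbE\int_t^T\Phi\lan\beta,u_1\ran ds.$$
So (i) follows from \eqref{test} and \eqref{crit}. In case (ii), \eqref{pair} holds for all $u_1\in\sU^2$, and \eqref{expand} becomes $J(t,x;u+u_1)=J(t,x;u)+J^0(t,0;u_1)\ges J(t,x;u)$.
\end{proof}

Under \eqref{U}, the extra condition in (ii) is removed in Theorem \ref{unif}.

\section{The Riccati Equation and Closed-Loop Optimal Strategies.}

Throughout this section, $P:[t,T]\to\dbS^n$ and $\eta:[t,T]\to\dbR^n$ are absolutely continuous, with
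\begin{equation}\label{term}
P(T)=G,\qquad\eta(T)=g.
\end{equation}
The following expressions are affine in $(P,\eta)$:
\begin{gather*}
\BQ=PA+A^\top P+C^\top PC+EP+F(C^\top P+PC)+Q,\\
\BS=\wt B^\top P+D^\top PC+S,\qquad\BR=R+D^\top PD,\\
\Bq=\wt A^\top\eta+\wt C^\top P\sigma+Pb+q,\qquad\Br=\wt B^\top\eta+D^\top P\sigma+r.
\end{gather*}
Let $\dagger$ denote the pseudo-inverse and $\sR$ the range. In this notation, the Riccati equation of \cite{LY} and its companion equation read
\begin{equation}\label{Ric}
\dot P+\BQ-\BS^\top\BR^\dagger\BS=0,\qquad\dot\eta+\Bq-\BS^\top\BR^\dagger\Br=0.
\end{equation}
The range conditions are
\begin{equation}\label{range}
\sR(\BS)\subseteq\sR(\BR),\qquad\Br\in\sR(\BR),
\end{equation}
and the candidate feedback is
\begin{equation}\label{fb}
\Psi=-\BR^\dagger\BS,\qquad v=-\BR^\dagger\Br.
\end{equation}

For any such $(P,\eta)$ and any $u\in\sU^2$, the process $Y=PX+\eta$ is a multiplier, with
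$$\Gamma=\dot PX+\dot\eta+P(AX+Bu+b),\qquad Z=P(CX+Du+\sigma).$$
Substitution in \eqref{res} gives its residuals:
\begin{equation}\label{resP}
\alpha=(\dot P+\BQ)X+\BS^\top u+\dot\eta+\Bq,\qquad\beta=\BS X+\BR u+\Br.
\end{equation}

Now let $\Psi\in L^\infty(t,T;\dbR^{m\times n})$ be given, write $\BK=\BS+\BR\Psi$, and consider
\begin{equation}\label{lin}
\dot P+\BQ+\BS^\top\Psi+\Psi^\top\BK=0,\qquad\dot\eta+\Bq+\Psi^\top\Br=0.
\end{equation}
This is a \emph{linear} system in $\dbS^n\times\dbR^n$ with bounded coefficients and an integrable free term. It therefore has a unique solution on $[t,T]$ satisfying \eqref{term}. Observe that
\begin{equation}\label{same}
\text{if $\BK=0$ and $\Psi=-\BR^\dagger\BS$, then \eqref{lin} and \eqref{Ric} are the same identities.}
\end{equation}

\begin{lemma}\label{feedback}
Let {\rm(H1)--(H2)} hold. Let $u$ be the outcome from $x$ of a strategy $(\Psi,v)$, and let $(P,\eta)$ solve \eqref{lin}. Then, for every variation satisfying \eqref{pair},
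\begin{equation}\label{key}
\cL=\lan P(t)x+\eta(t),x_1\ran+\dbE\int_t^T\Phi\big(\lan\BK X+\BR v+\Br,\,u_1-\Psi X_1\ran+\lan v,\BK X_1\ran\big)ds.
\end{equation}
Furthermore, the cost of the strategy $(\Psi,0)$ in the homogeneous problem is
\begin{equation}\label{value}
J^0(s,x;\Psi X)=\lan P(s)x,x\ran,\qquad(s,x)\in[t,T)\times\dbR^n.
\end{equation}
In particular, $P\ges0$.
\end{lemma}

\begin{proof}
Insert $u=\Psi X+v$ in \eqref{resP}. This gives $\beta=\BK X+\BR v+\Br$ and, by \eqref{lin},
$$\alpha+\Psi^\top\beta=\big(\dot P+\BQ+\BS^\top\Psi+\Psi^\top\BK\big)X+\BK^\top v+\big(\dot\eta+\Bq+\Psi^\top\Br\big)=\BK^\top v.$$
Hence $\lan\alpha,X_1\ran+\lan\beta,u_1\ran=\lan\beta,u_1-\Psi X_1\ran+\lan v,\BK X_1\ran$, and \eqref{duality} becomes \eqref{key}.

The equation for $P$ involves neither the initial time nor the nonhomogeneous data. So we may apply \eqref{key} to the homogeneous problem started at $(s,x)$, with $v=0$ and $(X_1,u_1)=(X,u)$; here $u\in\sU^{2+}$. The left side is $J^0(s,x;\Psi X)$ and the integral vanishes, which proves \eqref{value}.
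\end{proof}

\subsection{Necessity}

\begin{theorem}\label{nec}
Let {\rm(H1)--(H2)} hold, and let $(\Psi,v)$ be an optimal strategy at $t$. Then \eqref{term}--\eqref{Ric} has a solution $(P,\eta)$ on $[t,T]$ for which \eqref{range} and \eqref{fb} hold. Moreover, $P\ges0$ and $\BR>0$.
\end{theorem}

\begin{proof}
Let $(P,\eta)$ solve \eqref{lin}, and let $X^x$ be the closed-loop state started from $x$. For a bounded process $h$, let $(X_1,u_1)$ be the variation with $x_1=0$ and $u_1=\Psi X_1+h$. It does not depend on $x$, and $u_1\in\sU^{2+}$. Each outcome is critical by \eqref{crit}, so \eqref{key} gives
\begin{equation}\label{Euler}
\dbE\int_t^T\Phi\big(\lan\BK X^x+\BR v+\Br,h\ran+\lan v,\BK X_1\ran\big)ds=0
\end{equation}
for all $x$ and $h$. Subtracting the case $x=0$ and using \eqref{test}, we get $\BK(X^x-X^0)=0$. Now
$$\dbE[X^x(s)-X^0(s)]=U(s)x,\qquad\text{where}\quad\dot U=(A+B\Psi)U,\quad U(t)=I.$$
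Taking expectations and letting $x$ run through a basis gives $\BK U=0$. The fundamental matrix $U$ is invertible, so $\BK=0$. Going back to \eqref{Euler} and using \eqref{test} again, we arrive at
\begin{equation}\label{opt}
\BS+\BR\Psi=0,\qquad\Br+\BR v=0.
\end{equation}
This implies \eqref{range}. Since $P\ges0$, we have $\BR\ges R>0$, so \eqref{opt} also implies \eqref{fb}. Finally, \eqref{Ric} holds by \eqref{same}.
\end{proof}

\subsection{Sufficiency}

\begin{theorem}\label{suf}
Let {\rm(H1)--(H2)} hold, and let $(P,\eta)$ satisfy \eqref{term}--\eqref{range} on $[t,T]$. Suppose that \eqref{fb} defines a strategy, that is, $\Psi$ is essentially bounded and $v$ is square integrable. Then this strategy is optimal at $t$.
\end{theorem}

\begin{proof}
By \eqref{range}, the pair \eqref{fb} satisfies \eqref{opt}. By \eqref{same}, $(P,\eta)$ solves \eqref{lin}. Since $v$ is deterministic, the outcome $u$ from any $x$ lies in $\sU^{2+}$. Thus \eqref{key} applies to \emph{every} $u_1\in\sU^2$ and gives $\cL(u;u_1)=0$. By \eqref{expand},
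$$J(t,x;u+u_1)=J(t,x;u)+J^0(t,0;u_1)\ges J(t,x;u),\qquad u_1\in\sU^2,$$
so $u$ is an optimal control.
\end{proof}

Theorems \ref{nec} and \ref{suf} are exact converses. Under (H1)--(H2), Problem (LQR) is closed-loop solvable at $t$ if and only if \eqref{term}--\eqref{range} has a solution on $[t,T]$ for which \eqref{fb} is a strategy.

\subsection{A uniformly positive definite control weight}

We now remove the provisos of Theorems \ref{open}(ii) and \ref{suf} under \eqref{U}. The proof of (i) below is the classical continuation argument for Riccati equations.

\begin{theorem}\label{unif}
Let {\rm(H1)--(H2)} and \eqref{U} hold.

{\rm(i)} The system \eqref{term}--\eqref{range} has a solution on $[0,T]$ for which \eqref{fb} is an optimal strategy at every $t$.

{\rm(ii)} For every $(t,x)$, a control $u\in\sU^2$ is optimal if and only if it solves the FBSDE. There is exactly one such control.
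\end{theorem}

\begin{proof}
(i) Choose $\e>0$ with $\e D^\top D\les\frac\delta2I$. On the open set $\mathcal O=\{P\in\dbS^n\mid P>-\e I\}$ we have $\BR\ges\frac\delta2I$. There \eqref{range} is automatic, and the Riccati equation is locally Lipschitz in $P$, uniformly in $s$. Let $P$ be its maximal solution in $\mathcal O$, backward from $P(T)=G$.

For $s$ in the interval of existence, $\Psi=-\BR^{-1}\BS$ is bounded on $[s,T]$. Theorem \ref{suf} for the homogeneous problem (with $\eta=0$), together with \eqref{same} and \eqref{value}, gives
$$0\les\lan P(s)x,x\ran=J^0(s,x;\Psi X)\les J^0(s,x;0)\les c|x|^2,$$
with $c$ independent of $(s,x)$. So $P$ stays in a compact subset of $\mathcal O$, and therefore exists on $[0,T]$. The equation for $\eta$ is then linear, with bounded coefficients and an integrable free term, and $v=-\BR^{-1}\Br$ is square integrable. Theorem \ref{suf} now applies.

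(ii) The outcome of the strategy $(\Psi,v)$ in (i) is optimal. By Theorem \ref{open}(i), it remains to show that there is no other critical control. A critical control $u$ with state $X$ is the outcome of $(\Psi,v')$, where $v'=u-\Psi X\in\sU^2$. Then \eqref{Euler} holds at this $x$, with $v'$ in place of $v$ and with $\BK=0$. By \eqref{test}, $\BR v'+\Br=0$, and so $v'=v$.
\end{proof}

Theorem 5.2 of \cite{LY} assumes that the Riccati equation has a unique solution. Under \eqref{U}, that solution must be the one in (i), so the theorem holds as stated there.

\section{Two Examples.}

This section is not needed for the proofs above. It shows that the provisos cannot be dropped when \eqref{U} fails. In both examples $n=m=1$, $[t,T]=[0,1]$, $x\ne0$, the problem is homogeneous, and $A=C=E=G=0$. The running cost is a square, and $R>0$ on $(0,1)$. After resetting $R=1$ at the two endpoints, which affects no integral, hypotheses (H1), (H3) and (H4) of \cite{LY} hold at every point.

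\begin{example}\label{ex1}
Let $B=D=F=0$ and $f=(X-su)^2$. The Riccati equation is $\dot P=0$, $P(1)=0$. Its unique solution is $P=0$; also $\eta=0$, and \eqref{range} holds. Here $X\equiv x$, and the control $xs^{-1}\mathbf 1_{[\e,1]}(s)$ costs $\e x^2$, so the infimum is $0$. Zero cost would require $u=x/s\notin\sU^2$. Hence there is no optimal control, and no optimal strategy at $t=0$. The gain $\Psi=1/s$ given by \eqref{fb} is not admissible.
\end{example}

\begin{example}\label{ex2}
Write $\tau=1-s$, and let
$$F=4,\qquad B=-\frac{1+5\tau}2,\qquad D=\tau,\qquad f=\big[(1+3\tau^2)X-\tau^2(1-\tau)u\big]^2.$$
We claim that some control in $\sD$ solves the FBSDE at $(0,x)$, but that no optimal control exists.

Consider the two gains
$$\Psi_\pm=\frac{1\pm3\tau^2}{\tau^2(1\mp\tau)}.$$
Here $\Psi_-$ is locally bounded on $[0,1)$, and $\Psi_+$ on $(0,1)$. On an interval where $u=\Psi_\pm X$, It\^o's formula gives, as $\tau\to0$,
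\begin{align*}
\frac d{ds}\log\dbE[X^2]&=2B\Psi_\pm+D^2\Psi_\pm^2=-\frac{5\mp1}\tau+O(1),\\
\frac d{ds}\log\dbE[\Phi X^2]&=2\wt B\Psi_\pm+D^2\Psi_\pm^2=\frac{3\pm1}\tau+O(1),
\end{align*}
where $\wt B=(3\tau-1)/2$. Consequently $\dbE[X^2]=O(\tau^4)$ for both signs. Since $\Psi_\pm=O(\tau^{-2})$, we obtain
\begin{equation}\label{mom}
\dbE[u^2]=O(1),\qquad\dbE[\Phi X^2]\asymp\tau^{-(3\pm1)}.
\end{equation}

\emph{The FBSDE is solvable.} Let $u=\Psi_-X$ on $[0,1)$. Then
$$f=\Big(\frac{2\tau+6\tau^2}{1+\tau}\Big)^2X^2,$$
so \eqref{mom} gives $u\in\sU^2$ and $J(0,x;u)<\infty$. Take $P=4\tau^3$ and $\eta=0$. Direct computation gives
$$\dot P+\BQ=(1-3\tau^2)^2,\qquad\BS=-\tau^2(1+\tau)(1-3\tau^2),\qquad\BR=\tau^4(1+\tau)^2.$$
Both residuals in \eqref{resP} therefore vanish for $u=\Psi_-X$. This means that $(Y,Z)=(PX,PDu)$ satisfies \eqref{adj}--\eqref{stat}. Note that $\dbE\int_0^1\Phi u^2ds=\infty$ by \eqref{mom}, although $u\in\sD$.

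\emph{No control is optimal.} Let $u_\e=0$ on $[0,\e)$ and $u_\e=\Psi_+X$ on $[\e,1)$. By \eqref{mom}, $u_\e\in\sU^2$. Its state equals $x$ on $[0,\e]$, and $f=0$ on $[\e,1)$. Since $\dbE\Phi(s)=1$, we have $0\les J(0,x;u_\e)\les16\e x^2$, so the infimum is $0$. A control of zero cost must satisfy $u=\Psi_+X$. But $\Psi_+(s)\sim4/s$ as $s\to0$, and $X$ is continuous with $X(0)=x\ne0$. This forces $\|u\|=\infty$ almost surely, so no control in $\sU^2$ has zero cost.
\end{example}

Thus the ``if'' part of \cite[Theorem 4.4]{LY} fails when $R$ is only pointwise positive definite. The step that breaks down is the passage from directions in $\sU^{2+}$ to directions in $\sD$ by density: the cost need not be continuous on $\sD$ for the norm of $\sU^2$.

\section{Conclusions.}

Both solvability criteria come from the identity \eqref{duality}. The adjoint process as multiplier gives the FBSDE. The multiplier $PX+\eta$, with $(P,\eta)$ defined by the linear system \eqref{lin}, gives the Riccati equation. Under (H1)--(H2) and \eqref{U}, the criteria of \cite{LY} hold without qualification. Under (H1)--(H2) alone, the closed-loop criterion holds once admissibility of the feedback is included. The FBSDE is then still necessary, and it is sufficient if $u\in\sU^{2+}$ or $F=0$, but not in general. We do not have an exact criterion for open-loop solvability when $F\ne0$ and \eqref{U} fails.

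\end{document}
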